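# Must Models Be Large to Generalize? An Algorithm-Independent Answer via the XOR Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide networks often generalize better than narrow networks that fit the same data. When the narrow network can represent the target, this gap is usually attributed to the optimizer. We prove that it can survive every change of learning algorithm and architecture.

We extend the XOR problem to $d$ dimensions by replacing its two lines with two random subspaces of codimension $\rho d$. Four ReLU neurons solve this problem exactly. Yet with up to $d/4$ examples per class, every learner whose outputs lie in a class of VC dimension $v$ has expected test error at least $\frac12-O(\rho\sqrt{v/d})$. In contrast, for large $d$, gradient descent on a two-layer network with $O(1/\rho^2)$ neurons learns from $O(1/\rho^2)$ examples and their negations. Its error exponent is optimal up to a constant factor among all algorithms and all networks with the same first-layer width. The VC lower bound comes from a general inequality, which also gives a nearly tight multiplicative tradeoff between model size and sample size for a Gaussian mixture.

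## 1 Introduction

Enlarging a neural network often lowers its test error, even after its training error has reached zero (Neyshabur et al., 2014). Larger models also tend to reach a given test error with fewer examples (Kaplan et al., 2020). Classical sample complexity bounds point in the opposite direction, since they grow with the size of the model.

Brutzkus and Globerson (2019) proved a gap of this kind for an extension of the XOR problem. Their small network can represent the target, but its random initialization often misses a useful feature. Their large network finds all the features, and its weights then cluster around a few prototypes. In this account, size compensates for a weakness of the optimizer, and the gap can be removed. One can initialize the small network better, or train the large one and merge its clusters, as they do on MNIST.

We ask whether the gap can always be removed. Suppose that a small network computes the target exactly, and that gradient descent on a large network learns it from a few examples. Can *some* algorithm produce a good small model from a similar number of examples?

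We show that the answer is no. In the XOR problem, each class lies on a line through the origin. In our extension, each class lies on a random subspace of $\mathbb R^d$ of dimension $(1-\rho)d$. One normal vector to each subspace yields a perfect classifier with four neurons.

Informally, a learner with far fewer than $d$ examples cannot find these normal vectors, but it does have many weak clues. In the direction of a positive training point, a fresh positive point has slightly larger variance than a fresh negative point, by a factor of about $1/(1-\rho)$. About $1/\rho^2$ such clues determine the label. Because the clues are variances, adding their directions inside one neuron does not add up their evidence. The required size is therefore set by the learner's uncertainty, and it can greatly exceed the size of the target.

With $m$ examples per class, we prove the following.

1. **Large networks learn from few examples.** In high dimension, gradient descent on $2k$ neurons reaches zero training loss and test error at most $2\exp(-c\rho^2\min\{k,m\})$ (Theorem 5.2).
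2. **No algorithm does better at the same width.** For $m\le d/4$, every learner that outputs a network with $2k$ first-layer neurons, of any depth, has error at least $\frac14\exp(-32\rho^2\min\{k,m\})$ (Theorem 5.4).
3. **No other architecture helps.** For $m\le d/4$, beating random guessing by a constant requires a hypothesis class of VC dimension $\Omega(d/\rho^2)$ (Theorem 5.5).

The optimal sample size for small constant error is thus $m=\Theta(1/\rho^2)$. A model that attains it must have VC dimension of order at least $md$, the number of real numbers in the training set. A model smaller than this by a large constant factor needs $\Omega(d)$ examples, and $d$ can be arbitrarily large compared with $m$.

## 2 Related Work

Existing proofs that width improves generalization mostly concern a particular training method. Brutzkus and Globerson (2019) analyze gradient descent on a class of VC dimension at most 15. Edelman et al. (2023) trade width against data for sparse parities, with a statistical query lower bound for noisy gradient methods. Mei and Montanari (2022) and Simon et al. (2024) study random features. In the models of Girardin et al. (2026) and Huang et al. (2026), width limits which components of the target are learned. Our small networks represent the whole target and may be trained by any method.

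The closest precedents for our lower bounds concern memorization. Brown et al. (2021) construct tasks in which accurate learners must retain $\Omega(nd)$ bits about $n$ examples, although a much shorter model suffices when the distribution is known. The idea that scarce data can force a large model is theirs. Feldman et al. (2025) obtain tradeoffs between memorization and sample size, including for Gaussian mixtures, and our warm-up problem is close to theirs.

Our results go further in three respects. First, those works bound mutual information, which does not bound width or VC dimension, since one real weight can carry unlimited information. Second, their bounds decay as the sample grows, whereas our main bound persists from $1/\rho^2$ up to $d/4$ examples. Third, our main bounds are matched by gradient descent on a standard network, up to a constant factor in width and a logarithmic factor in VC dimension.

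Bubeck and Sellke (2021) show that about $nd$ polynomially bounded parameters are needed to interpolate noisy labels *robustly*. We find the same threshold for ordinary test error on noiseless labels, with no condition on the parameterization. Garg et al. (2022) obtain size lower bounds from cryptographic assumptions. In distribution-free realizable binary classification, restricting the learner to the target class costs at most a logarithmic factor (Blumer et al., 1989; Hanneke, 2016). Our larger gap is possible because the input distribution is informative about the target.

Union-of-subspaces data is a standard model; see, for example, Xu et al. (2025). Tracking gradient descent through its coefficients on nearly orthogonal examples is also a standard technique (Cao et al., 2022). Our general inequality combines the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986) with Dudley's entropy bound.

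## 3 Warm up: a Mixture of Gaussians

We first present our main tool in a problem where a halfspace is an almost perfect classifier.

Throughout, $C$ and $c$ are positive absolute constants whose values may change, and $\sigma(t)=\max\{t,0\}$. A *learner* is any measurable, possibly randomized, map from samples to measurable classifiers. It may know how the problem is generated and may use unlimited computation. We write $\operatorname{err}(h)$ for the 0-1 test error. Expectations include the random choice of the problem, so our lower bounds also hold in the worst case.

### 3.1 Problem Formulation

Let $n_0$ be a large even integer. Set $d=n_0^2$, $\lambda=C_0\log d$ and $\gamma=\lambda/n_0\le1$, where $C_0$ is a large absolute constant. Draw independent centers $\mu_1,\dots,\mu_{n_0}\sim\mathcal N(0,\gamma I_d)$. A point from cluster $l$ has distribution $\mathcal N(\mu_l,I_d)$ and label $(-1)^l$.

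A test point comes from a uniformly random cluster. The training set has $m$ points from each cluster, so its size is $n=mn_0$. The learner sees the labels but not the cluster identities.

### 3.2 Large Networks Need Few Examples

**Theorem 3.1.** *Let $n\le d$, $k\le n_0/2$ and $nk\ge d$. There is a learner with $\mathbb E\operatorname{err}\le1/d$ whose output predicts $+1$ exactly when $\sum_{j=1}^k\sigma(w_j\cdot x-\gamma d/2)>0$, for some $w_1,\dots,w_k$.*

Thus a halfspace can learn from $d$ examples, while $\sqrt d/2$ neurons can learn from $2\sqrt d$ examples.

### 3.3 Small Models Need Many Examples

The expected error of a learner equals its average error under the *predictive distribution*, which is the conditional law of a test point given the training sample. We will summarize the sample by a Gaussian vector and measure how strongly the predictive distribution depends on that vector.

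**Definition 3.2 (Sensitivity).** Let $G,G'$ be independent standard Gaussian vectors in a Euclidean space, and let $G_t=G\cos t+G'\sin t$. Let $(Q_g)$ be distributions of labeled points $z=(x,y)\in\mathbb R^d\times\{\pm1\}$, defined for almost every $g$, with jointly measurable densities $p_g(z)$ relative to a fixed $\sigma$-finite measure $\nu$. Assume that for almost every $(G,G',z)$, the map $g\mapsto p_g(z)$ is positive and continuously differentiable near the arc $\{G_t:0\le t\le\pi/2\}$. The family has *sensitivity* $L(\cdot)$ if, for almost every $g$ and every vector $b$,

$$\mathbb E_{z\sim Q_g}\langle\nabla_g\log p_g(z),b\rangle^2\le L(g)^2\|b\|^2.$$

In other words, $L(g)^2$ bounds the largest eigenvalue of the Fisher information. Write $\operatorname{err}_g(h)=Q_g(h(x)\ne y)$.

**Theorem 3.3 (Reverse VC Inequality).** *For every family with sensitivity $L(\cdot)$ and every class $\mathcal H$ of VC dimension at most $v$,*

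$$\mathbb E\inf_{h\in\mathcal H}\operatorname{err}_G(h)\ \ge\ \inf_{h\in\mathcal H}\mathbb E\operatorname{err}_G(h)-C\sqrt v\;\mathbb E L(G).$$

The first term on the right is the best error achievable without data. The classical VC inequality bounds how much a class can overfit the sample. Theorem 3.3 bounds how much it can benefit from the sample.

**Corollary 3.4.** *In the problem of Section 3.1, every learner whose outputs lie in a fixed class of VC dimension $v$ satisfies*

$$\mathbb E\operatorname{err}\ \ge\ \frac12-\frac{C\sqrt{nv}\,\log d}{d}.$$

The classifiers in Theorem 3.1 are unions of $k$ halfspaces, so $v=O(kd\log 2k)$ (Blumer et al., 1989). Over the range of that theorem, learning is therefore possible exactly when $nv\gtrsim d^2$, up to logarithmic factors. The proofs are in Appendix B.

## 4 The Subspace XOR Problem

The warm-up uses a purpose-built learner, and its gap is only quadratic. We now define a problem in which the gap is unbounded and gradient descent attains it.

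**Data Generating Distribution:** Fix an integer $1\le s\le d/2$, and let $\rho=s/d$ and $r=d-s$. Let $V_+,V_-$ be independent, uniformly random $r$-dimensional subspaces of $\mathbb R^d$. A test point has a uniform label $y\in\{\pm1\}$, and $x$ is uniform on the unit sphere of $V_y$. For $d=2$, the lines spanned by $(1,1)$ and $(1,-1)$ give the four XOR points, up to scale. From now on we assume $d\ge16$.

**Neural Architecture:** We use the two-layer XOR network of Brutzkus and Globerson (2019), which predicts the sign of

$$N_W(x)=\sum_{j=1}^k\left[\sigma(w^{(j)}\cdot x)-\sigma(u^{(j)}\cdot x)\right].\tag{1}$$

**Remark 4.1.** The problem is realizable with $k=2$. Almost surely $V_+\ne V_-$, so we can choose $w\in V_-^\perp\setminus V_+^\perp$ and $u\in V_+^\perp\setminus V_-^\perp$. The neurons $\pm w,\pm u$ compute $|w\cdot x|-|u\cdot x|$, which has zero test error.

**Learning Setup:** The learner receives $m$ independent points from each class, denoted $(x_i,y_i)_{i=1}^{2m}$. The classic XOR training set is closed under negation, and we keep this property by running gradient descent on $S=\{(\pm x_i,y_i)\}_{i=1}^{2m}$. The learners in our lower bounds may use this or any other augmentation.

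**Training Algorithm:** Gradient descent minimizes the hinge loss

$$\ell(W)=\sum_{(x,y)\in S}\max\{1-yN_W(x),0\}$$

over the first layer. The step size is $\eta=c_\eta/k$, and the initial weights are independent $\mathcal N(0,\sigma_g^2)$ variables. The derivatives of the ReLU and of the hinge at their kinks are taken to be zero.

## 5 Theoretical Analysis

### 5.1 Overparameterized Network

Let $q=\min\{k,m\}$, $M=\max\{k,m\}$ and $0<\delta<1/2$. In this subsection we assume, for a sufficiently large $C$, that

$$k\ge C\log\frac m\delta,\qquad d\ge Cqm^2\log\frac m\delta,\qquad 0<c_\eta\le\frac1{100\sqrt q},\qquad 0<\sigma_g\le\frac{\eta}{8\sqrt{kd}}.\tag{2}$$

Let the rows of $X_y\in\mathbb R^{m\times d}$ be the examples of class $y$. Let the rows of $W_y(t)\in\mathbb R^{k\times d}$ be the neurons with output sign $y$ at iteration $t$. Let $\Xi_y\in\{\pm1\}^{k\times m}$ be the entrywise sign of $W_y(0)X_y^\top$.

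**Lemma 5.1 (Trained Weights).** *With probability at least $1-\delta$, gradient descent reaches zero loss at an iteration $T\le20m/c_\eta$, and for both labels $y$,*

$$\tfrac k2\,W_y(T)=\Xi_yX_y+R_y,\qquad\|R_y\|_F\le C\sqrt M.$$

The main term has Frobenius norm about $\sqrt{qM}$. For large $q$, a typical neuron is therefore close to a randomly signed sum of the examples of its class. Different neurons use different signs, so they measure the test point along different directions.

**Theorem 5.2 (Convergence and Generalization).** *Under (2), with probability at least $1-\delta$ over the subspaces, the sample and the initialization, gradient descent reaches a global minimum within $20m/c_\eta$ iterations, and its test error is at most*

$$2\exp\left(-c\rho^2\min\{k,m\}\right).$$

The proofs are in Appendix C.

### 5.2 Small Network

Both of our lower bounds for this problem use an explicit formula for the predictive distribution. For a subspace $A$ of dimension $m<r$, let $P_A$ be the orthogonal projection onto $A$, and let $P_A^\perp=I-P_A$. Let $Q_A$ be the law of

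$$x=\sqrt\tau\,\alpha+\sqrt{1-\tau}\,\beta,\tag{3}$$

where $\tau\sim\operatorname{Beta}(\frac m2,\frac{r-m}2)$, the unit vectors $\alpha\in A$ and $\beta\in A^\perp$ are uniform, and all three are independent.

**Lemma 5.3 (Predictive Distribution).** *Let $m<r$, and let $A_y$ be the span of the examples of class $y$. Given the sample, a test point of class $y$ has law $Q_{A_y}$. The density of $Q_A$ relative to the uniform measure on the sphere is $Z^{-1}\|P_A^\perp x\|^{-s}$, where $Z$ does not depend on $A$.*

We say that a classifier has *first-layer width $K$* if it has the form $\varphi(Wx)$, with $W\in\mathbb R^{K\times d}$ and $\varphi$ measurable. This allows any depth, activations and biases. The network (1) has $K=2k$.

**Theorem 5.4 (Any Algorithm).** *Let $1\le m\le r-3$ and*

$$\kappa=\frac{s(s+2)}{2(r-m-2)(d-m)}.$$

*Every learner whose outputs have first-layer width $K$ satisfies*

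$$\mathbb E\operatorname{err}\ \ge\ \max\left\{\frac14e^{-\kappa\min\{K,m\}},\ \ \frac12-\sqrt{\frac{\kappa\min\{K,m\}}8}\right\}.$$

*If $m\le d/4$, then $\kappa\le16\rho^2$.*

Under (2), the exponent in Theorem 5.2 is therefore optimal up to a constant factor, simultaneously in the width and in the sample size.

### 5.3 Small Models of Any Architecture

A model can be small without having a narrow first layer. It may share weights, be sparse, or not be a network at all. The next theorem covers all such models.

**Theorem 5.5 (Any Model).** *Let $m\le d/4$. Every learner whose outputs lie in a fixed class of VC dimension $v$ satisfies*

$$\mathbb E\operatorname{err}\ \ge\ \frac12-C\rho\sqrt{\frac vd}.$$

The network (1) has VC dimension $O(kd\log(kd))$ (Bartlett et al., 2019). With $k=\Theta(1/\rho^2)$, it is thus within a logarithmic factor of the smallest model that can learn this problem from at most $d/4$ examples per class. Lemma 5.3 and Theorems 5.4 and 5.5 are proved in Appendix D.

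### 5.4 A Sample Complexity Gap

**Theorem 5.6.** *Let $0<\epsilon\le1/16$, $m_*=\rho^{-2}\log(1/\epsilon)$ and $d\ge Cm_*^4$. Count examples per class.*

1. *If $k\ge Cm_*$, gradient descent attains expected error at most $\epsilon$ from $O(m_*)$ examples. No learner of any kind does so from fewer than $m_*/32$.*
2. *If $2\le k<m_*/64$, every learner that outputs networks of the form (1) needs more than $d/4$ examples to attain expected error $\epsilon$, and $d$ examples suffice.*
3. *Every learner whose outputs lie in a class of VC dimension at most $cd/\rho^2$ needs more than $d/4$ examples even for expected error $0.49$.*

The proof is in Appendix E. As an illustration, take $\rho\asymp1/\log d$ and $\epsilon=0.01$. Gradient descent succeeds with $O(\log^2d)$ neurons and examples. On the same data with $k\asymp\log d$, it still reaches zero training loss with high probability, but its expected test error is at least $\frac12-o(1)$. By Theorem 5.4, this lower bound holds for every algorithm at that width, even with $0.99d$ examples per class.

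**Remark 5.7 (No Compression).** Training a large network and then compressing it is itself a learner. Hence clustering the neurons, pruning them, or distilling on the training set cannot reduce the width to $o(1/\rho^2)$ without driving the expected error up to $\frac12-o(1)$. This is so even though a perfect network with four neurons exists.

## 6 Conclusions

We have shown that the advantage of large models can be statistical, in a problem where small models have full expressive power and unlimited computation. In the subspace XOR problem, overparameterization is necessary for learning from few examples, and gradient descent uses the extra width optimally up to constants.

Our guarantee for gradient descent uses a fixed second layer, augmentation by negation, and a dimension that is polynomially larger than the sample size. The lower bounds need none of these assumptions. Removing them from the upper bound is an open problem, as is finding out how much of the benefit of size on real data is of the kind studied here.

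## A Standard Facts

For matrices, $\|\cdot\|$ is the operator norm. Facts F1–F3 are in Vershynin (2018), F4 is in Boucheron et al. (2013), F5 is in Tsybakov (2009), and F6 is Proposition 10.2 of Halko et al. (2011).

**F1 (Bernstein).** Let $(u_i,u_i')_{i\le d}$ be independent copies of a centered Gaussian pair with standard deviations at most $a$ and $a'$. For $0\le t\le1$,
$$\mathbb P\left(|u\cdot u'-\mathbb E\,u\cdot u'|\ge taa'd\right)\le2e^{-ct^2d}.$$

**F2 (Dudley).** For $0<\varepsilon<1$, a class of indicators of VC dimension $v$ has an $\varepsilon$-cover of size $(2/\varepsilon)^{Cv}$ in $L^2(Q)$, for every probability measure $Q$. A subset $\mathcal T$ of a Euclidean space with covering numbers $\mathcal N(\varepsilon)$ satisfies $\mathbb E\sup_{a\in\mathcal T}\langle a,G\rangle\le C\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$.

**F3 (Spheres).** Let $r\ge d/2$ and $0\le t\le1$, and fix $z\ne0$. If $x$ is a uniform unit vector in an $r$-dimensional subspace, then $\mathbb P(|x\cdot z|>t\|z\|)\le2e^{-ct^2d}$. If $P$ projects onto a uniformly random $r$-dimensional subspace, then $\mathbb P\left(\left|\|Pz\|^2-\frac rd\|z\|^2\right|>t\|z\|^2\right)\le2e^{-ct^2d}$.

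**F4 (Gaussian concentration).** An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{F-\mathbb EF}\le e^{L^2/2}$ and $\mathbb P(F\le\mathbb EF-t)\le e^{-t^2/(2L^2)}$ for $t\ge0$.

**F5 (Testing).** If $\mathrm{KL}(Q\|Q')\le\zeta$, every test between $Q$ and $Q'$ with equal priors has error at least $\max\{\frac14e^{-\zeta},\frac12-\sqrt{\zeta/8}\}$.

**F6 (Pseudoinverse).** A standard Gaussian $d\times m$ matrix $G$ with $2\le m\le d-2$ satisfies $\mathbb E\|G^\dagger\|\le e\sqrt d/(d-m)$.

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

The learner declares two examples to be in the same cluster when their inner product exceeds $\gamma d/2$. It splits the positive clusters at random into $k$ groups of nearly equal size, each containing at most $n_0/k$ clusters. It sets $w_j$ to be the sum of the empirical means of the clusters in group $j$. If the first step does not produce $n_0$ clusters of equal size, the weights are arbitrary.

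For the analysis, define the $w_j$ from the true clusters. They agree with the learner's weights whenever the first step is correct. Each $w_j$ is Gaussian with coordinate variance at most

$$\frac{n_0}k\left(\gamma+\frac1m\right)=\frac\lambda k+\frac d{nk}\le\lambda+1.$$

Each example and the test point $x$ have coordinate variance $1+\gamma\le2$.

Condition on the grouping and on the cluster of $x$. The mean of $w_j\cdot x$ is $\gamma d$ if this cluster is in group $j$, and zero otherwise. Likewise, the mean inner product of two distinct examples is $\gamma d$ if they share a cluster, and zero otherwise.

Since $\gamma^2d=\lambda^2$, F1 shows that each of these inner products deviates from its mean by $\gamma d/2$ or more with probability at most $2e^{-c\lambda^2/(\lambda+1)}$. There are at most $n^2+k\le2d^2$ of them. For large $C_0$, with probability at least $1-1/d$ none deviates. In that case the clusters are recovered and $x$ is classified correctly. ∎

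### B.2 Proof of Theorem 3.3

We may assume $\mathbb EL(G)<\infty$. We may also assume that $\mathcal H$ is countable. Indeed, take a probability measure $\nu'$ equivalent to $\nu$. The space $L^1(\nu')$ is separable, and both $\operatorname{err}_g(h)$ and $\mathbb E\operatorname{err}_G(h)$ are continuous in $h$ for its metric.

Since $G'$ has the same law as $G$, Jensen's inequality gives

$$\inf_h\mathbb E\operatorname{err}_G(h)-\mathbb E\inf_h\operatorname{err}_G(h)\ \le\ \mathbb E\sup_h\left[\operatorname{err}_{G'}(h)-\operatorname{err}_G(h)\right].\tag{4}$$

Define

$$a_h(g)=\mathbb E_{z\sim Q_g}\left[\mathbf 1\{h(x)\ne y\}\,\nabla_g\log p_g(z)\right],\qquad\dot G_t=-G\sin t+G'\cos t.$$

For each $t$, the pair $(G_t,\dot G_t)$ has the same law as $(G,G')$. For almost every $(G,G',z)$,

$$p_{G'}(z)-p_G(z)=\int_0^{\pi/2}p_{G_t}(z)\,\langle\nabla_g\log p_{G_t}(z),\dot G_t\rangle\,dt.$$

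By Cauchy–Schwarz, the integral of the absolute integrand over $t$ and $z$ has expectation at most $\frac\pi2\,\mathbb EL(G)\,\mathbb E\|G'\|<\infty$. Fubini's theorem therefore shows that, almost surely and for all $h$,

$$\operatorname{err}_{G'}(h)-\operatorname{err}_G(h)=\int_0^{\pi/2}\langle a_h(G_t),\dot G_t\rangle\,dt.$$

Moving the supremum inside the integral bounds (4) by

$$\frac\pi2\,\mathbb E_G\,\mathbb E_{G'}\sup_h\langle a_h(G),G'\rangle.$$

Now fix $g$. For every unit vector $b$, Cauchy–Schwarz and the sensitivity bound give

$$\langle a_h(g)-a_{h'}(g),b\rangle\le L(g)\,Q_g\big(h(x)\ne h'(x)\big)^{1/2}.$$

So the set $\{a_h(g):h\in\mathcal H\}$ has diameter at most $L(g)$. By F2, it has an $\varepsilon L(g)$-cover of size $(2/\varepsilon)^{Cv}$, and

$$\mathbb E_{G'}\sup_h\langle a_h(g),G'\rangle\le CL(g)\int_0^1\sqrt{v\log(2/\varepsilon)}\,d\varepsilon\le CL(g)\sqrt v.$$

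Averaging over $g$ completes the proof. ∎

### B.3 Proof of Corollary 3.4

Reveal the cluster identities, which can only help the learner. Let $G_l$ be the empirical mean of cluster $l$ divided by $\sqrt{\gamma+1/m}$. Then $G=(G_1,\dots,G_{n_0})$ is standard Gaussian. By Gaussian conditioning, given the sample, a test point from cluster $l$ has law $\mathcal N(\omega G_l,\varsigma^2I)$, where

$$\omega=\frac\gamma{\sqrt{\gamma+1/m}}\le\gamma\sqrt m,\qquad\varsigma^2=1+\frac\gamma{1+\gamma m}\ge1.$$

The predictive density is positive and smooth. If $l$ is observed together with $x$, the derivative of the log density in direction $b=(b_1,\dots,b_{n_0})$ is $\omega\,b_l\cdot(x-\omega g_l)/\varsigma^2$. Its second moment is $\omega^2\|b\|^2/(n_0\varsigma^2)$.

Hiding $l$ replaces this derivative by its conditional expectation given $(x,y)$, which does not increase the second moment. We may therefore take $L=\gamma\sqrt{m/n_0}=\lambda\sqrt n/d$.

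After averaging over $G$, the input is independent of the label, so $\mathbb E\operatorname{err}_G(h)=1/2$ for every fixed $h$. The claim follows from Theorem 3.3. ∎

## C Proofs of Lemma 5.1 and Theorem 5.2

Let $\theta=1/(100\sqrt q)$, so that $c_\eta\le\theta\le1/100$. Let $X$ be the matrix of all $2m$ examples, and let $P_y$ project onto $V_y$.

List the neurons as $w_1,\dots,w_{2k}$, with output signs $a_j\in\{\pm1\}$. For $a_j=y_i$, let $\xi_{ji}=\operatorname{sign}(w_j(0)\cdot x_i)$ be the corresponding entry of $\Xi_{y_i}$. Let $\bar\xi_i$ be the mean of these $k$ signs. For $e\in\{\pm1\}$, the number of them that equal $e$ is $k_{ie}=\frac k2(1+e\bar\xi_i)$.

### C.1 Initialization Guarantees

**Lemma C.1.** *With probability at least $1-\delta$, the following hold for all $i,j,y$.*

1. *Each row of $XX^\top-I$ has $\ell_1$ norm at most $\theta$. In particular, $\|XX^\top-I\|\le\theta$.*
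2. $\|X_yP_{-y}X_y^\top-(1-\rho)I\|\le\theta$.
3. $\|w_j(0)\|\le\eta/4$.
4. $|\bar\xi_i|\le1/2$ *and* $\|\Xi_y\|\le C\sqrt M$.

*Proof.* Put $t=\theta/(4m)$. We apply F3 to each pair of distinct examples, conditioning on the subspaces and on one of the two points. We also apply it to $P_{-y}$ and the vectors $x_i\pm x_l$ from class $y$, which are independent of $P_{-y}$. Except with probability $Cm^2e^{-ct^2d}\le\delta/4$, we obtain $|x_i\cdot x_l|\le t$ for all $i\ne l$ and, by polarization,

$$|x_i^\top P_{-y}x_l-(1-\rho)\,x_i\cdot x_l|\le t$$

for all $i,l$ in class $y$. Summing along rows gives items 1 and 2.

By F1, except with probability $2e^{-ckd}\le\delta/4$, the sum of squares of all initial weights is at most $4kd\sigma_g^2\le\eta^2/16$. This gives item 3.

Now condition on a sample satisfying item 1. The rows of $\Xi_y$ are independent copies of $\operatorname{sign}(Z)$, where $Z\sim\mathcal N(0,\Gamma)$ and $\Gamma=X_yX_y^\top$. Hoeffding's inequality bounds all the $|\bar\xi_i|$ by $1/2$, except with probability $4me^{-k/8}\le\delta/4$.

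For the operator norm we show that $\operatorname{sign}(Z)$ is subgaussian (cf. Barber and Kolar, 2018). Write $Z=Z'+Z''$ with independent $Z'\sim\mathcal N(0,I/2)$ and $Z''\sim\mathcal N(0,\Gamma-I/2)$, and note that $0\preceq\Gamma-I/2\preceq I$. Given $Z''$, the signs are independent with means $\operatorname{erf}(Z_i'')$. The function $\operatorname{erf}$ is odd and 2-Lipschitz, so Hoeffding's lemma and F4 give

$$\mathbb Ee^{\langle b,\operatorname{sign}Z\rangle}\le e^{\|b\|^2/2}\,\mathbb Ee^{\sum_ib_i\operatorname{erf}(Z''_i)}\le e^{5\|b\|^2/2}.$$

Hence $\mathbb P(a^\top\Xi_yb>u)\le e^{-u^2/10}$ for unit vectors $a,b$ and $u>0$. The norm $\|\Xi_y\|$ is at most twice the maximum of $a^\top\Xi_yb$ over $\frac14$-nets of sizes $9^k$ and $9^m$. A union bound gives $\|\Xi_y\|\le C\sqrt M$ for both labels, except with probability $2e^{-k-m}\le\delta/4$. ∎

From now on we assume the event of Lemma C.1.

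### C.2 Dynamics of the Weights

Call the point $ex_i$ *active* at iteration $t$ if $y_iN_{W(t)}(ex_i)<1$. Let $b_{ie}(t)$ count the iterations before $t$ at which it was active. The gradient update gives

$$w_j(t)=w_j(0)+\eta\sum_ic_{ji}(t)\,x_i,$$

where $c_{ji}(0)=0$ and, with $e=\operatorname{sign}(w_j(t)\cdot x_i)$,

$$c_{ji}(t+1)=c_{ji}(t)+a_jy_i\,e\,\mathbf 1\{ex_i\text{ is active at }t\}.\tag{5}$$

The coefficient does not change if $w_j(t)\cdot x_i=0$. Let $\Lambda=5/c_\eta$, so that $\eta k\Lambda=5$ and $\theta\Lambda\ge5$.

**Lemma C.2.** *For all $t,i,j,e$:*

1. $b_{ie}(t)\le\Lambda$.
2. *If $a_j=y_i$, then* $c_{ji}(t)=\xi_{ji}\,b_{i\xi_{ji}}(t)$.
3. *If $a_j\ne y_i$, then* $|c_{ji}(t)|\le1.25\,\theta\Lambda$.
4. $\left|y_iN_{W(t)}(ex_i)-\eta k_{ie}b_{ie}(t)\right|\le17\theta$.

*Proof.* We first show that items 1–3 at time $t$ imply item 4 at time $t$. Together with (5), they give $|c_{ji}(t)|\le\min\{t,\Lambda\}$ for all $j,i$. By Lemma C.1,

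$$\left|\frac{w_j(t)\cdot x_i}\eta-c_{ji}(t)\right|\le\theta\min\{t,\Lambda\}+\frac14\le1.05\,\theta\Lambda.\tag{6}$$

The ReLU is 1-Lipschitz. So the neurons with $a_j=y_i$ contribute $\eta k_{ie}b_{ie}(t)$ to $y_iN_{W(t)}(ex_i)$, up to an error of $1.05\,\eta k\theta\Lambda$. The other neurons contribute at most $2.3\,\eta k\theta\Lambda$ in absolute value. The total error is at most $16.75\,\theta$, which is item 4.

We prove items 1–3 by induction. They hold at $t=0$. Assume that they hold up to time $t$.

*Item 1.* The counter changes only if $ex_i$ is active. In that case, item 4 and $k_{ie}\ge k/4$ give

$$b_{ie}(t+1)\le\frac{4(1+17\theta)}{c_\eta}+1\le\frac{4+69\theta}{c_\eta}\le\Lambda.$$

*Item 2.* By (5), it suffices to show that $\operatorname{sign}(w_j(t)\cdot x_i)=\xi_{ji}$. For $t=0$ this is the definition. For $t\ge1$, by (6) it suffices that $b=b_{i\xi_{ji}}(t)$ exceeds $\theta\min\{t,\Lambda\}+\frac14$. This is clear if $b=t$. Otherwise the point was inactive at an earlier iteration, and item 4 at that iteration gives

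$$b\ge\frac{1-17\theta}{\eta k}\ge0.16\,\Lambda>1.05\,\theta\Lambda.$$

*Item 3.* If $|c_{ji}(t)|>1.05\,\theta\Lambda$, then by (6) the numbers $w_j(t)\cdot x_i$ and $c_{ji}(t)$ have the same sign. Since $a_jy_i=-1$, the update (5) does not increase $|c_{ji}|$. Otherwise $|c_{ji}(t+1)|\le1.05\,\theta\Lambda+1\le1.25\,\theta\Lambda$. ∎

### C.3 Optimization

Every iteration with positive loss increases at least one of the $4m$ counters. The loss is therefore zero at some iteration $T\le4m\Lambda=20m/c_\eta$, after which the weights stop moving.

Apply item 4 of Lemma C.2 at time $T$, and also at the last iteration at which $ex_i$ was active. This gives

$$1-17\theta\le\eta k_{ie}b_{ie}(T)\le1+17\theta+c_\eta\le1+18\theta.$$

Let $\hat w_j=\frac k2w_j(T)$. If $a_j=y_i$ and $e=\xi_{ji}$, the coefficient of $x_i$ in $\hat w_j$ is

$$\frac k2\,\eta\,c_{ji}(T)=\xi_{ji}\,\frac{\eta k_{ie}b_{ie}(T)}{1+e\bar\xi_i},$$

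which differs from $\xi_{ji}$ by at most $36\theta+2|\bar\xi_i|$. If $a_j\ne y_i$, the coefficient is at most $4\theta$ in absolute value. The initial weights contribute a vector of norm at most $\theta$ to $\hat w_j$.

Finally, we have $\|X\|\le2$, $\theta\sqrt{km}\le\sqrt M$, and

$$k\sum_{i:y_i=y}\bar\xi_i^{\,2}=\frac{\|\Xi_y^\top\mathbf 1\|^2}k\le\|\Xi_y\|^2.$$

Therefore

$$\|R_y\|_F\le2\left(40\,\theta\sqrt{km}+2\|\Xi_y\|\right)+\theta\sqrt k\le C\sqrt M.$$

This proves Lemma 5.1. It also gives $\|\frac k2W_y(T)\|\le C\sqrt M$. ∎

### C.4 Generalization

A test point of class $y$ is distributed as $P_yg/\|P_yg\|$ with $g\sim\mathcal N(0,I_d)$. The network is positively homogeneous, so its error on this class is at most $\mathbb P(F(g)\le0)$, where

$$F(g)=\sum_{j:a_j=y}\sigma(\hat w_j\cdot P_yg)-\sum_{j:a_j=-y}\sigma(\hat w_j\cdot P_yg).$$

By the operator norm bound above and Cauchy–Schwarz, $F$ is $C\sqrt{kM}$-Lipschitz.

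For every $\xi\in\{\pm1\}^m$, Lemma C.1 gives

$$\|P_yX_y^\top\xi\|^2=\|X_y^\top\xi\|^2\ge m(1-\theta),\qquad\|P_yX_{-y}^\top\xi\|^2\le m(1-\rho+\theta).$$

Also, $\mathbb E\sigma(w\cdot P_yg)=\|P_yw\|/\sqrt{2\pi}$ for every $w$. Using Lemma 5.1 and $km=qM$, we obtain

$$\begin{aligned}\sqrt{2\pi}\,\mathbb EF&\ge k\sqrt m\left(\sqrt{1-\theta}-\sqrt{1-\rho+\theta}\right)-\sqrt k\left(\|R_+\|_F+\|R_-\|_F\right)\\&\ge k\sqrt m\,\frac{\rho-3\theta}2-C\sqrt{kM}\\&\ge\sqrt{kM}\left(\frac{\rho\sqrt q}2-C_1\right)\end{aligned}$$

for an absolute constant $C_1$. If $\rho\sqrt q\ge4C_1$, then F4 gives $\mathbb P(F\le0)\le e^{-c\rho^2q}$. Otherwise $2e^{-c\rho^2q}\ge1$ for small enough $c$, and the bound is trivial. This proves Theorem 5.2. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Lemma 5.3

The examples of class $-y$ are independent of $V_y$ and of the points of class $y$, so we may ignore them. Given $V_y$ and the sample, $x$ is uniform on the unit sphere of the $r$-dimensional space $V_y\supseteq A_y$. Decompose it as in (3) with $A=A_y$. Then $(\tau,\alpha)$ has the stated law, which depends only on $A_y$.

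The joint law of the sample and $x$ is invariant under orthogonal maps. Hence, given the sample, the law of $x$ is invariant under the orthogonal maps that fix $A_y$ pointwise. These maps preserve $(\tau,\alpha)$ and act transitively on the unit sphere of $A_y^\perp$. So $\beta$ is uniform and independent of $(\tau,\alpha)$.

The uniform measure on the whole sphere also has the form (3), with $\tau\sim\operatorname{Beta}(\frac m2,\frac{d-m}2)$. The ratio of the two Beta densities is proportional to $(1-\tau)^{-s/2}=\|P_A^\perp x\|^{-s}$. ∎

We will twice use the following moment of the Beta distribution, valid for $m\le r-3$:

$$\mathbb E\frac\tau{1-\tau}=\frac m{r-m-2}.\tag{7}$$

### D.2 Proof of Theorem 5.4

**Lemma D.1.** *For $m$-dimensional subspaces $A,A'$, we have $\mathrm{KL}(Q_A\|Q_{A'})\le\kappa\operatorname{tr}(P_AP_{A'}^\perp)$.*

*Proof.* Let $\Delta=\operatorname{tr}(P_AP_{A'}^\perp)$, so that $\operatorname{tr}(P_A^\perp P_{A'}^\perp)=d-m-\Delta$. For $x\sim Q_A$ we have $\|P_A^\perp x\|^2=1-\tau$ and

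$$\mathbb E\left[\|P_{A'}^\perp x\|^2\mid\tau\right]=\tau\,\frac\Delta m+(1-\tau)\left(1-\frac\Delta{d-m}\right).$$

Lemma 5.3, the inequality $\log u\le u-1$ and (7) give

$$\mathrm{KL}(Q_A\|Q_{A'})=\frac s2\,\mathbb E\log\frac{\|P_{A'}^\perp x\|^2}{\|P_A^\perp x\|^2}\le\frac s2\left(\frac\Delta{r-m-2}-\frac\Delta{d-m}\right)=\kappa\Delta.\qquad∎$$

Condition on the sample and on the learner's output $h(x)=\varphi(Wx)$. By Lemma 5.3, the conditional expected error is the error of $h$ as a test between $Q_{A_+}$ and $Q_{A_-}$.

If $K\ge m$, Lemma D.1 bounds the divergence between these laws by $\kappa m$.

If $K<m$, each $A_y\cap\ker W$ contains a subspace $A_y'$ of dimension $m-K$. Choose an orthogonal map $O$ that fixes the row space of $W$ pointwise and sends $A_-'$ to $A_+'$. Then $h(Ox)=h(x)$, so $h$ has the same law under $Q_{A_-}$ as under $Q_{OA_-}$. The subspaces $A_+$ and $OA_-$ share $m-K$ dimensions, so $\operatorname{tr}(P_{A_+}P_{OA_-}^\perp)\le K$. Lemma D.1 now gives $\mathrm{KL}(Q_{A_+}\|Q_{OA_-})\le\kappa K$.

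In both cases F5 proves the stated bound. Finally, if $m\le d/4$, then $r-m-2\ge d/8$, $d-m\ge3d/4$ and $s+2\le3s$. Thus $\kappa\le16\rho^2$. ∎

### D.3 Proof of Theorem 5.5

A learner can ignore examples, so we may take $m=\lfloor d/4\rfloor$. The spans $A_+,A_-$ are independent and uniformly distributed. They therefore have the law of the column spans of two independent standard Gaussian $d\times m$ matrices.

For a pair of full-rank matrices $g=(g_+,g_-)$ with column spans $A_+,A_-$, Lemma 5.3 gives the predictive density

$$p_g(x,y)=\frac1{2Z}\|P_{A_y}^\perp x\|^{-s}.$$

The learner's expected error is at least $\mathbb E\inf_h\operatorname{err}_G(h)$ for this family. By symmetry between the classes, $\mathbb E\operatorname{err}_G(h)=1/2$ for every fixed $h$. It remains to verify Definition 3.2.

*Regularity.* Almost surely, the $d\times2m$ matrix $[G_y\ G_y']$ has full column rank. Since $2m<d$, almost every $x$ lies outside its column span. For such $x$ and every $t$, the matrix $G_y\cos t+G_y'\sin t$ has rank $m$ and its span avoids $x$. The density is thus positive and smooth near the whole arc.

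*Sensitivity.* We have $\|P_{A_y}^\perp x\|^2=\min_u\|x-g_yu\|^2$, with minimizer $u=g_y^\dagger x$. Its derivative in direction $b=(b_+,b_-)$ is therefore $-2(P_{A_y}^\perp x)^\top b_yg_y^\dagger x$. In the notation of (3),

$$\langle\nabla_g\log p_g(x,y),b\rangle=s\,\frac{(P_{A_y}^\perp x)^\top b_yg_y^\dagger x}{\|P_{A_y}^\perp x\|^2}=s\sqrt{\frac\tau{1-\tau}}\;\beta^\top b_yg_y^\dagger\alpha.$$

For every fixed matrix $B$, we have $\mathbb E(\beta^\top B\alpha)^2\le\|B\|_F^2/(m(d-m))$. By (7), the second moment of the derivative given $y$ is at most

$$\frac{s^2\,\|g_y^\dagger\|^2\,\|b_y\|_F^2}{(r-m-2)(d-m)}\le16\rho^2\,\|g_y^\dagger\|^2\,\|b_y\|_F^2.$$

So the family has sensitivity $L(g)=4\rho(\|g_+^\dagger\|+\|g_-^\dagger\|)$. By F6, $\mathbb EL(G)\le C\rho/\sqrt d$. Theorem 3.3 completes the proof. ∎

## E Proof of Theorem 5.6

For item 1, take $\delta=\epsilon/2$ and $m=\lceil C_2m_*\rceil$, with $C_2$ a large constant. Then $2e^{-c\rho^2m}\le\epsilon/2$, and $m\ge C\log(m/\delta)$ for the constant in (2). If the constant in Theorem 5.6 is large enough, then $k\ge m$ and $d\ge m^4$. So (2) holds for a suitable step size and initialization scale, and Theorem 5.2 bounds the expected error by $\epsilon/2+\delta=\epsilon$.

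Since $\epsilon\le1/16$, we have $\frac14e^{-\zeta}>\epsilon$ whenever $\zeta<\frac12\log(1/\epsilon)$. For $m\le d/4$, Theorem 5.4 therefore rules out expected error $\epsilon$ whenever $\min\{K,m\}<m_*/32$. Every classifier has first-layer width $K=d$, which gives the lower bound in item 1. Taking $K=2k$ gives the lower bound in item 2.

With $r\le d$ examples per class, the examples almost surely span $V_+$ and $V_-$. The learner can then output the network of Remark 4.1, padded with zero neurons. This completes item 2.

Item 3 follows from Theorem 5.5 by taking $c$ small enough. ∎
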